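\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
\textbf{ADDITIVE SCALARIZATIONS OF DUALLY CONE--BOUNDED SETS\\ AND APPLICATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract:} We determine the closed convex cones $K$ of a
separable Banach space for which every monotone Minkowski additive functional on
the dually $K$-bounded sets is an integral of the linear scalarizations
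$A\mapsto\inf p(A)$, $p\in K^{+}$. This happens exactly when $K^{+}\cap-K^{+}$ is
finite dimensional and a one-sided form of Rosenthal's subsequence theorem holds.
No continuity is assumed, and the representing measure has norm compact support.
The condition holds for all cones in finite dimension and for the Lorentz cone of
a separable Hilbert space, and it fails for the positive cone of every infinite
dimensional Banach lattice. In finite dimension, the measures that occur are those
supported by a finitely generated subcone of $K^{+}$.}

\section{Introduction and preliminaries}

Boundedness with respect to a cone is a standard hypothesis in vector and set
optimization (see \cite{Luc}), and it is closely related to the study of barrier
cones and hyperbolic sets (see \cite{Gos}). Durea and Stamate \cite{DS} recently
considered its scalar version: a set $A$ is dually bounded with respect to a cone
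$K$ if $\inf p(A)$ is finite for every functional $p$ that is nonnegative on $K$.
They proved that such sets can be cancelled from Minkowski sums, and they embedded
them into an ordered vector space in the manner of R\aa dstr\"{o}m \cite{Rad}.

Each map $A\mapsto\inf p(A)$ respects the addition and the ordering of sets, and
so does every finite-valued integral of these maps. This paper asks whether there
are any other such functionals. Equivalently, it asks for the positive linear
functionals on the space constructed in \cite{DS}. For compact convex subsets of
$\R^{n}$ there are no others, by the Riesz representation theorem (see
\cite{Fir}). That argument depends on the continuity of support functions, whereas
for a dually bounded set the function $p\mapsto\inf p(A)$ may be discontinuous and
unbounded on the unit sphere. In fact, for the usual cone-bounded sets the
conclusion is false already in $\R^{3}$ (Example \ref{ex_bounded}). We show that
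the larger class of dually bounded sets behaves better, and we characterize the
cones for which the representation holds.

The closest results known to us are of three kinds. Hewitt \cite{Hew} represented
the positive functionals on the space of all continuous functions on a topological
space, and we borrow from that theory the idea that unbounded functions restrict
the support of a functional. Ernst \cite{E1,E2} proved that the continuity of all
lower semicontinuous convex functions at a point forces their domain to be
polyhedral there, so the discontinuities just mentioned cannot be avoided.
Finally, it is known that boundedness properties of convex functions detect copies
of $\ell^{1}$ (see \cite{BFV}). We are not aware of an earlier description of the
additive functionals on dually bounded sets.

The paper is organized as follows. The rest of this section fixes the notation.
The second section introduces a subsequence property of cones, derives two
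consequences of it and tests it on examples. The third section contains the main
result, Theorem \ref{main}. The fourth section gives two applications: an explicit
list of the representing measures in finite dimension, and a criterion for the
existence of a norm on the R\aa dstr\"{o}m space that makes the ordering cone
closed. Some brief remarks conclude the paper.

\bigskip

Throughout, $X$ is a real Banach space with closed unit ball $D_{X}$, the set
$K\subset X$ is a closed convex cone, and $\N=\{1,2,\ldots\}$. We put
\[
K^{+}=\{p\in X^{\ast}\mid p(k)\geq0,\ \forall k\in K\},\quad
N=K^{+}\cap-K^{+},\quad\Sigma=\{p\in K^{+}\mid\|p\|=1\}.
\]
For $\emptyset\neq A\subset X$, let $m_{A}(p)=\inf p(A)$ and
$\tilde{A}=\operatorname{cl}\operatorname{conv}(A+K)$. The set $A$ is
\emph{$K$-bounded} if $A\subset tD_{X}+K$ for some $t\geq0$, and \emph{dually
$K$-bounded} if $m_{A}$ is finite on $K^{+}$. A sequence or a family is called
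dually $K$-bounded if the set of its terms is so. As in \cite{DS}, we write
$\mathcal{C}_{K^{+}}(X)$ for the collection of the sets $\tilde{A}$ with $A$
dually $K$-bounded, and $\tilde{A}\oplus\tilde{B}=\widetilde{A+B}$. On $K^{+}$ one
has
\[
m_{\tilde{A}}=m_{A},\qquad m_{A+B}=m_{A}+m_{B},\qquad
m_{A\cup B}=\min\{m_{A},m_{B}\},
\]
and $\tilde{A}\subset\tilde{B}$ if and only if $m_{A}\geq m_{B}$ (see
\cite[Lemma 3.3]{DS}).

\begin{df}
An additive scalarization is a map $\Phi:\mathcal{C}_{K^{+}}(X)\rightarrow\R$ such
that $\Phi(\tilde{A}\oplus\tilde{B})=\Phi(\tilde{A})+\Phi(\tilde{B})$, and
$\Phi(\tilde{A})\geq\Phi(\tilde{B})$ whenever $\tilde{A}\subset\tilde{B}$.
\end{df}

Let $\mathcal{S}$ be the set of the functions $-m_{A}$ on $K^{+}$, with $A$ dually
$K$-bounded. These are exactly the real-valued suprema of evaluations
$p\mapsto p(x)$, $x\in X$. Every member of $\mathcal{S}$ is sublinear,
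$w^{\ast}$-lower semicontinuous and bounded from below on bounded sets. The set
$\mathcal{S}$ contains the norm and is stable under sums, nonnegative multiples
and real-valued suprema. Since $(f-g)^{+}=\max\{f,g\}-g$, the space
$\mathcal{V}=\mathcal{S}-\mathcal{S}$ is a vector lattice. The map
$\langle\tilde{A},\tilde{B}\rangle\mapsto m_{A}-m_{B}$ identifies the
R\aa dstr\"{o}m space $\mathcal{G}_{K^{+}}(X)$ of \cite[Section 4.2]{DS} with
$\mathcal{V}$, and its ordering cone with the nonnegative functions.

An additive scalarization $\Phi$ defines an additive positive map
\begin{equation}\label{Lambda}
\Lambda:\mathcal{V}\rightarrow\R,\qquad
\Lambda(m_{A}-m_{B})=\Phi(\tilde{A})-\Phi(\tilde{B}).
\end{equation}
For $g\geq0$, the function $t\mapsto\Lambda(tg)$ is additive and monotone, so
$\Lambda$ is linear. Thus the additive scalarizations correspond to the positive
linear functionals on $\mathcal{V}$. Limits of real numbers along an ultrafilter
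are taken in $[-\infty,\infty]$.

\section{The Rosenthal property of a cone}

Rosenthal's theorem \cite{Ros} states that every bounded sequence in a Banach
space has a weakly Cauchy subsequence if and only if the space contains no
isomorphic copy of $\ell^{1}$. We need a conic version of the first of these
properties.

\begin{df}
The cone $K$ has the Rosenthal property if every dually $K$-bounded sequence has a
subsequence $(x_{n})$ such that $\lim p(x_{n})$ exists in $(-\infty,\infty]$ for
every $p\in K^{+}$.
\end{df}

Adapting the terminology of \cite{Ros}, we call a sequence $(x_{n})\subset X$
\emph{independent} if there are $\alpha<\beta$ such that, for every $I\subset\N$,
some $p\in K^{+}\cap D_{X^{\ast}}$ satisfies
\[
p(x_{n})\leq\alpha\ \text{ for }n\in I,\qquad
p(x_{n})\geq\beta\ \text{ for }n\notin I.
\]
The next lemma is a form of Pol's theorem that separable Rosenthal compacta are
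bisequential (see \cite{Tod}). We include a direct proof, based on the
fragmentation argument of \cite{BFT}.

\begin{lm}\label{bis}
Let $X$ be separable, let $(a_{j})_{j\in J}\subset X$ contain no independent
sequence, and let $\U$ be an ultrafilter on $J$. Then there is a decreasing
sequence $(U_{n})\subset\U$ such that
\[
\lim_{n}\inf_{j\in U_{n}}p(a_{j})=\lim_{\U}p(a_{j})
=\lim_{n}\sup_{j\in U_{n}}p(a_{j}),\quad\forall p\in K^{+}.
\]
\end{lm}

\pf The set $T=K^{+}\cap D_{X^{\ast}}$ is compact and metrizable in the
$w^{\ast}$-topology. Fix $\alpha<\beta$. Say that $U\in\U$ \emph{decides}
$p\in T$ if $p(a_{j})\geq\alpha$ for all $j\in U$, or $p(a_{j})\leq\beta$ for all
$j\in U$. Call an open set $O\subset T$ \emph{good} if there is a countable
subfamily of $\U$ such that each point of $O$ is decided by one of its members. By
the Lindel\"{o}f property, there is a largest good open set $O_{0}$.

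Suppose that $T_{0}=T\setminus O_{0}\neq\emptyset$, and let $O$ be an open set
meeting $T_{0}$. Since $O\cup O_{0}$ is not good, neither of the sets
\[
\{j\mid p(a_{j})\geq\alpha,\ \forall p\in O\cap T_{0}\},\qquad
\{j\mid p(a_{j})\leq\beta,\ \forall p\in O\cap T_{0}\}
\]
belongs to $\U$. So, for $\U$-almost all $j$, the function $p\mapsto p(a_{j})$
takes on $O\cap T_{0}$ both a value below $\alpha$ and a value above $\beta$. We
can therefore choose $j_{1},j_{2},\ldots$ inductively so that $T_{0}$ meets each
of the $2^{n}$ open sets obtained by imposing, for every $k\leq n$, one of the
conditions $p(a_{j_{k}})<\alpha$ and $p(a_{j_{k}})>\beta$. By compactness,
$(a_{j_{n}})$ is independent, a contradiction. Hence $T$ is good.

Enumerate the members of $\U$ obtained in this way for all rational
$\alpha<\beta$, and let $U_{n}$ be the intersection of the first $n$ of them. The
middle limit in the statement lies between the outer ones. If these differed for
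some $p\in T$, then, for rationals $\alpha<\beta$ strictly between them, no
$U_{n}$ would decide $p$. So the equalities hold on $T$ and, by homogeneity, on
$K^{+}$.\eop

\begin{pr}\label{indep}
Let $X$ be separable. Then $K$ has the Rosenthal property if and only if no dually
$K$-bounded sequence is independent.
\end{pr}

\pf Given a subsequence of an independent sequence, a set $I$ containing every
second one of its indices provides a functional that has no limit along it. For
the converse, apply Lemma \ref{bis} to a dually $K$-bounded sequence and a free
ultrafilter on $\N$, and choose $j_{1}<j_{2}<\cdots$ with $j_{n}\in U_{n}$.\eop

The second consequence of the Rosenthal property is obtained by a gliding hump
argument.

\begin{lm}\label{hump}
Suppose that $K$ has the Rosenthal property and $A$ is dually $K$-bounded. Let
$G=\{p\in K^{+}\mid\sup p(A)<\infty\}$. Then there is $L>0$ such that
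$|p(a)|\leq L\|p\|$ for all $p\in G$ and $a\in A$. In particular, $G$ is norm
closed.
\end{lm}

\pf The function $\rho(p)=\sup_{a\in A}|p(a)|$ is finite on the cone $G$. If there
is no such $L$, we can choose inductively $q_{n}\in G$ and $a_{n}\in A$ with
\[
\|q_{n}\|\leq2^{-n},\qquad\|q_{n}\|\,\|a_{k}\|\leq2^{-n}\ \ (k<n),\qquad
t_{n}:=|q_{n}(a_{n})|\geq4\Big(1+\sum_{k<n}\rho(q_{k})\Big).
\]
Then $\sum_{k\neq n}|q_{k}(a_{n})|\leq t_{n}/4$. Since $t_{n}\geq1$, the sequence
$x_{n}=a_{n}/t_{n}$ is dually $K$-bounded. For $I\subset\N$, the functional
$p=\sum_{k\in I}q_{k}\in K^{+}$ satisfies $|p(x_{n})|\geq3/4$ for $n\in I$ and
$|p(x_{n})|\leq1/4$ for $n\notin I$. This contradicts the Rosenthal property.
Finally, the estimate passes to the norm closure of $G$, so $G$ is closed.\eop

We now examine three classes of cones.

\begin{examp}\label{ex_fin}
If $\dim X<\infty$, then every $K$ has the Rosenthal property. This also follows
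from the sequential compactness of the astral space of \cite{DST}. For a direct
argument, let $(x_{n})$ be independent and $t_{1},\ldots,t_{n}\in\R$. If $p$ and
$q$ correspond to $I=\{k\leq n\mid t_{k}<0\}$ and to its complement, then
$(p-q)(\sum t_{k}x_{k})\geq(\beta-\alpha)\sum|t_{k}|$. So $(x_{n})$ is linearly
independent, which is impossible.
\end{examp}

\begin{examp}\label{ex_lor}
Let $Y$ be a separable Banach space whose dual norm is strictly convex, and
consider the Lorentz cone $K=\{(t,y)\in\R\times Y\mid t\geq\|y\|\}$. Here
$K^{+}=\{(s,y^{\ast})\mid s\geq\|y^{\ast}\|\}$ and $N=\{0\}$. We claim that $K$
has the Rosenthal property if and only if $Y$ contains no copy of $\ell^{1}$.

The condition is necessary because $K^{+}$ spans the dual space. Conversely,
assume it and let $(t_{n},y_{n})$ be dually $K$-bounded. For
$y^{\ast}\in D_{Y^{\ast}}$, the sequence $t_{n}-|y^{\ast}(y_{n})|$ is bounded from
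below, so $y_{n}/(1+|t_{n}|)$ is bounded by the Banach--Steinhaus theorem. If
$(t_{n})$ has a bounded subsequence, Rosenthal's theorem applies directly.
Otherwise $t_{n}\rightarrow\infty$, and by the same theorem we may suppose that
$y_{n}/t_{n}$ is $w^{\ast}$-convergent to some $y^{\ast\ast}\in Y^{\ast\ast}$.
Necessarily $\|y^{\ast\ast}\|\leq1$. For $y^{\ast}\in D_{Y^{\ast}}$ we get
$t_{n}+y^{\ast}(y_{n})\rightarrow\infty$, unless $y^{\ast\ast}(y^{\ast})=-1$. By
strict convexity there is at most one such $y^{\ast}$, and one more extraction
proves the claim.
\end{examp}

\begin{examp}\label{ex_lat}
The positive cone $K$ of an infinite dimensional Banach lattice does not have the
Rosenthal property. Indeed, $K$ contains pairwise disjoint nonzero vectors
$x_{n}$. For each $n$, take $q\in K^{+}$ with $q(x_{n})>0$ and define
$q_{n}\in K^{+}$ by $q_{n}(x)=\sup_{t>0}q(x\wedge tx_{n})$ for $x\in K$. Then
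$q_{n}(x_{k})=0$ for $k\neq n$ and, after rescaling, $\|q_{n}\|=2^{-n}$ and
$q_{n}(x_{n})=1$. The functionals $\sum_{n\notin I}q_{n}$ show that the sequence
$(x_{n})\subset K$ is independent.
\end{examp}

\section{Integral representation of additive scalarizations}

In this section we characterize the cones for which all the additive
scalarizations are integrals. We start with two lemmas on positive functionals.
The first one adapts the device used for spaces of continuous functions in
\cite{Hew}.

\begin{lm}\label{infl}
Let $f_{n}\in\mathcal{S}$ be nonnegative functions such that, for each
$p\in K^{+}$, one has $f_{n}(p)=0$ for all large $n$. Let $\Lambda_{n}$ be
positive linear functionals on $\mathcal{V}$ with
$\sup_{n}\Lambda_{n}(f)<\infty$ for every $f\in\mathcal{S}$. Then
$\Lambda_{n}(f_{n})=0$ for all large $n$.
\end{lm}

\pf Put $t_{n}=n/\Lambda_{n}(f_{n})$ if $\Lambda_{n}(f_{n})>0$, and $t_{n}=0$
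otherwise. Then $f=\sup_{n}t_{n}f_{n}$ belongs to $\mathcal{S}$, and
$\Lambda_{n}(f)\geq n$ whenever $\Lambda_{n}(f_{n})>0$.\eop

When $X$ is separable and $\dim N<\infty$, we use two auxiliary objects. The first
is $e=\sum2^{-n}k_{n}$, where $(k_{n})$ is dense in $K\cap D_{X}$. It satisfies
\[
p(e)=0\ \text{ for }p\in N,\qquad p(e)>0\ \text{ for }p\in K^{+}\setminus N.
\]
The second is the operator $Rx=\sum_{i}q_{i}(x)v_{i}$, where $(q_{i})$ is a basis
of $N$ and the vectors $v_{i}\in X$ are biorthogonal to it. If $A$ is dually
$K$-bounded, then $R(A)$ is a bounded subset of a finite dimensional space, and
$A^{\prime}=\{a-Ra\mid a\in A\}$ is a dually $K$-bounded set annihilated by $N$.

\begin{lm}\label{trunc}
Let $X$ be separable, $\dim N<\infty$, and let $\Lambda$ be a positive linear
functional on $\mathcal{V}$. For every $g\in\mathcal{V}$ there are $c\geq0$ and a
nonnegative $h\in\mathcal{V}$ such that $\Lambda(h)=0$ and $g\leq c\|\cdot\|+h$.
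\end{lm}

\pf It is enough to consider $g=-m_{A}$. Since $R(A)$ is bounded,
$g\leq c_{0}\|\cdot\|-m_{A^{\prime}}$ for some $c_{0}\geq0$. The functions
$f_{n}(p)=\max\{-m_{A^{\prime}}(p)-np(e),0\}$ belong to $\mathcal{S}$. They vanish
on $N$, and they vanish at any other point of $K^{+}$ for large $n$. By Lemma
\ref{infl}, $\Lambda(f_{n})=0$ for some $n$. Take $h=f_{n}$ and
$c=c_{0}+n\|e\|$.\eop

Let $\U$ be an ultrafilter on a set $J$. We say that a family
$(p_{j})_{j\in J}\subset K^{+}$ is \emph{admissible} along $\U$ if
$\lim_{\U}f(p_{j})<\infty$ for every $f\in\mathcal{S}$. Since the norm belongs to
$\mathcal{S}$, such a family has a $w^{\ast}$-limit in $K^{+}$ along $\U$. We show
first that it can be decomposed according to any countable cover of $K^{+}$ by
$w^{\ast}$-closed convex cones.

\begin{lm}\label{cover}
Let $(p_{j})$ be admissible along $\U$, and let $P_{1},P_{2},\ldots$ be
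$w^{\ast}$-closed convex cones whose union is $K^{+}$. Let $\varepsilon>0$ and
$f\in\mathcal{S}$, with $f\geq\|\cdot\|$. Then there are $n\in\N$ and $c>0$ such
that, for $\U$-almost all $j$,
\[
p_{j}=p_{j,1}+\cdots+p_{j,n}+r_{j},
\]
where $p_{j,k}\in P_{k}\cap cD_{X^{\ast}}$, $r_{j}\in K^{+}$ and
$f(r_{j})\leq\varepsilon$.
\end{lm}

\pf The sets $Q_{k}=\{p\in P_{k}\mid f(p)\leq1\}\subset D_{X^{\ast}}$ are convex,
$w^{\ast}$-compact and contain $0$. The same is true of
\[
Q=\Big\{\sum_{k=1}^{\infty}2^{-k}q_{k}\ \Big|\ q_{k}\in Q_{k}\Big\},
\]
which is a continuous affine image of their product. The gauge $g$ of $Q$ is
finite on $K^{+}$, because $g\leq2^{k}f$ on $P_{k}$. By the bipolar theorem it is
a supremum of evaluations, so $g\in\mathcal{S}$. Choose $c>\lim_{\U}g(p_{j})$, and
then $n$ with $2^{-n}c\leq\varepsilon$. For $\U$-almost all $j$ we have
$p_{j}=c\sum_{k}2^{-k}q_{j,k}$, with $q_{j,k}\in Q_{k}$. Let $r_{j}$ be the sum of
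the terms with $k>n$. Since $f$ is sublinear and lower semicontinuous,
$f(r_{j})\leq2^{-n}c$.\eop

The next result is the main step. Although the functions $m_{A}$ are discontinuous
in general, the Rosenthal property makes them continuous along admissible
families.

\begin{pr}\label{key}
Suppose that $X$ is separable, $\dim N<\infty$ and $K$ has the Rosenthal property.
Let $(p_{j})$ be admissible along $\U$, with $w^{\ast}$-limit $u$. Then
$\lim_{\U}g(p_{j})=g(u)$ for every $g\in\mathcal{V}$.
\end{pr}

\pf It is enough to prove that every dually $K$-bounded family $(a_{j})_{j\in J}$
satisfies
\begin{equation}\label{goal}
\lim_{\U}p_{j}(a_{j})\geq\lim_{\U}u(a_{j}).
\end{equation}
Indeed, given a dually $K$-bounded set $A$ and $\varepsilon>0$, choose
$a_{j}\in A$ with $p_{j}(a_{j})\leq m_{A}(p_{j})+\varepsilon$. Then (\ref{goal})
gives $\lim_{\U}m_{A}(p_{j})\geq m_{A}(u)-\varepsilon$, while
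$\lim_{\U}m_{A}(p_{j})\leq m_{A}(u)$ by upper semicontinuity.

The family $(Ra_{j})$ converges in norm along $\U$, so it contributes the same
finite amount to both sides of (\ref{goal}). We may therefore assume that $N$
annihilates all the $a_{j}$. Put
\[
\ell(p)=\lim_{\U}p(a_{j})\in(-\infty,\infty],\qquad
G=\{p\in K^{+}\mid\ell(p)<\infty\},
\]
and note that $\ell$ is additive on $K^{+}$. By Proposition \ref{indep}, we can
take sets $U_{n}$ as in Lemma \ref{bis}. If $j_{n}\in U_{n}$, then
$p(a_{j_{n}})\rightarrow\ell(p)$ for all $p\in K^{+}$. Lemma \ref{hump}, applied
to this sequence, shows that $G$ is norm closed and that, for some $L>0$,
\begin{equation}\label{Lbound}
|\ell(p)|\leq L\|p\|,\quad\forall p\in G.
\end{equation}

Fix $\varepsilon>0$ and $M\geq L$, and consider the sets
\begin{align*}
E_{n}&=\{p\in K^{+}\mid|p(a_{i}-a_{j})|\leq\varepsilon p(e),\
\forall i,j\in U_{n}\},\\
F_{n}&=\{p\in K^{+}\mid p(a_{j})\geq M\|p\|,\ \forall j\in U_{n}\}.
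\end{align*}
They are $w^{\ast}$-closed convex cones, they increase with $n$, and
$N\subset E_{n}\subset G$. By the choice of $(U_{n})$, each point of
$G\setminus N$ lies in some $E_{n}$, and each point of $K^{+}\setminus G$ lies in
some $F_{n}$. We apply Lemma \ref{cover} to this cover of $K^{+}$ and to
$f(p)=\max\{\|p\|,-\inf_{j}p(a_{j})\}$. After grouping the terms, we obtain $n$
such that, for $\U$-almost all $j$,
\[
p_{j}=p_{j}^{\prime}+p_{j}^{\prime\prime}+r_{j},\qquad
p_{j}^{\prime}\in E_{n},\quad p_{j}^{\prime\prime}\in F_{n},\quad r_{j}\in K^{+},
\]
where the summands are uniformly bounded, $\|r_{j}\|\leq\varepsilon$ and
$r_{j}(a_{j})\geq-\varepsilon$. Passing to $w^{\ast}$-limits, we get
$u=u^{\prime}+u^{\prime\prime}+r$, with $u^{\prime}\in E_{n}$,
$u^{\prime\prime},r\in K^{+}$ and $\|r\|\leq\varepsilon$.

For a fixed $i\in U_{n}$ and $\U$-almost all $j$,
\[
p_{j}(a_{j})\geq p_{j}^{\prime}(a_{i})-\varepsilon p_{j}^{\prime}(e)
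+M\|p_{j}^{\prime\prime}\|-\varepsilon.
\]
We take the limit along $\U$, first in $j$ and then in $i$. Since the norm is
$w^{\ast}$-lower semicontinuous and $u^{\prime}(e)\leq u(e)$, it follows that
\begin{equation}\label{est}
\lim_{\U}p_{j}(a_{j})\geq\ell(u^{\prime})+M\|u^{\prime\prime}\|
-\varepsilon(u(e)+1).
\end{equation}

Suppose that $u\in G$. By additivity, $u^{\prime\prime},r\in G$, and
(\ref{Lbound}) gives
$\ell(u^{\prime})\geq\ell(u)-L\|u^{\prime\prime}\|-L\varepsilon$. So the
right-hand side of (\ref{est}) is at least $\ell(u)-\varepsilon(L+u(e)+1)$.
Letting $\varepsilon\rightarrow0$, we obtain (\ref{goal}).

Suppose now that $u\notin G$. Then $\delta=d(u,G)>0$, and we take
$\varepsilon=\delta/2$. As $u^{\prime}\in G$, we have
$\|u^{\prime\prime}\|\geq\delta/2$ and
$\ell(u^{\prime})\geq-L(\|u\|+\|u^{\prime\prime}\|+\varepsilon)$. So the
right-hand side of (\ref{est}) is at least
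\[
(M-L)\delta/2-L\|u\|-\varepsilon(L+u(e)+1).
\]
Letting $M\rightarrow\infty$, we obtain (\ref{goal}) again.\eop

For the converse direction we need a supply of admissible sequences. We use
Rosenthal's disjointification lemma (see \cite[Chapter VII]{Die}): if $(\nu_{n})$
is a uniformly bounded sequence of positive measures, $(B_{n})$ is a sequence of
disjoint measurable sets and $\varepsilon>0$, then there is an infinite set
$I\subset\N$ such that
$\nu_{n}(\bigcup_{k\in I\setminus\{n\}}B_{k})\leq\varepsilon$ for all $n\in I$.

\begin{lm}\label{bary}
Let $\lambda$ be a Radon probability measure on a $w^{\ast}$-compact set
$T\subset K^{+}\cap D_{X^{\ast}}$. For a bounded Borel function $\varphi\geq0$ on
$T$, define $b_{\varphi}\in K^{+}$ by
$b_{\varphi}(x)=\int_{T}\varphi(q)q(x)\,d\lambda(q)$. Then every
$f\in\mathcal{S}$ is bounded on $\{b_{\varphi}\mid1\leq\varphi\leq3\}$.
\end{lm}

\pf Otherwise there are $1\leq\varphi_{n}\leq3$ and $x_{n}\in X$ such that
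$b_{\varphi_{n}}(x_{n})\geq n$, while $p(x_{n})\leq f(p)$ for all $p\in K^{+}$.
Put $\xi_{n}(q)=q(x_{n})$ and $t_{n}=\int\xi_{n}^{+}d\lambda$. From
$n\leq3t_{n}-\int\xi_{n}^{-}d\lambda$ we see that $t_{n}\rightarrow\infty$, and
that $\eta_{n}=\xi_{n}/t_{n}$ satisfies $\int\eta_{n}^{+}d\lambda=1$ and
$\int|\eta_{n}|\,d\lambda\leq4$. Since $f$ is finite at every $q\in T$ and at
every $b_{1_{B}}$,
\begin{equation}\label{two}
\limsup_{n}\eta_{n}(q)\leq0\quad(q\in T),\qquad
\limsup_{n}\int_{B}\eta_{n}\,d\lambda\leq0\quad(B\subset T\text{ Borel}).
\end{equation}

Let $H_{n}=\{\eta_{n}>1/4\}$. Then $\int_{H_{n}}\eta_{n}\,d\lambda\geq3/4$, and
$\lambda(H_{n})\rightarrow0$ by the first part of (\ref{two}). Passing to a
subsequence, we may suppose that the integral of $|\eta_{n}|$ over
$\bigcup_{k>n}H_{k}$ is at most $1/4$. The sets
$B_{n}=H_{n}\setminus\bigcup_{k>n}H_{k}$ are then disjoint, and
$\int_{B_{n}}\eta_{n}\,d\lambda\geq1/2$. Take $I$ from the disjointification
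lemma, for $\nu_{n}=|\eta_{n}|\lambda$ and $\varepsilon=1/4$. For
$B=\bigcup_{k\in I}B_{k}$ and all $n\in I$ we get
$\int_{B}\eta_{n}\,d\lambda\geq1/4$, which contradicts (\ref{two}).\eop

We can now prove the main result.

\begin{thm}\label{main}
Let $X$ be a separable Banach space and $K\subset X$ a closed convex cone. The
following assertions are equivalent:

(i) for every additive scalarization $\Phi$ there are a norm compact set
$S\subset\Sigma$, on which $m_{A}$ is continuous for every dually $K$-bounded set
$A$, and a finite positive Borel measure $\mu$ on $S$ such that
\begin{equation}\label{rep}
\Phi(\tilde{A})=\int_{S}\inf p(A)\,d\mu(p),\quad
\forall\tilde{A}\in\mathcal{C}_{K^{+}}(X);
\end{equation}

(ii) for every additive scalarization $\Phi$ and every dually $K$-bounded set
$A=\{a_{1},a_{2},\ldots\}$, one has
$\Phi(\tilde{A}_{n})\rightarrow\Phi(\tilde{A})$, where
$A_{n}=\{a_{1},\ldots,a_{n}\}$;

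(iii) every additive scalarization that satisfies the identity
$\Phi(\widetilde{A\cup B})=\min\{\Phi(\tilde{A}),\Phi(\tilde{B})\}$ has the form
$\Phi(\tilde{A})=\inf p(A)$ for some $p\in K^{+}$;

(iv) $K^{+}\cap-K^{+}$ is finite dimensional and $K$ has the Rosenthal property.

Moreover, $\Phi$ has at most one representing measure with norm compact support in
$\Sigma$.
\end{thm}

\pf (i)$\Rightarrow$(ii) follows from the monotone convergence theorem.

(ii)$\Rightarrow$(iii). Since the functional (\ref{Lambda}) is linear and
positive, $p(x)=\Phi(x+K)$ defines an element of $K^{+}$. If $(a_{n})$ is a dense
sequence in $A$, then $\Phi(\tilde{A})=\lim_{n}\min_{k\leq n}p(a_{k})=\inf p(A)$.

(iii)$\Rightarrow$(iv). Suppose that (iv) fails, and let $\U$ be a free
ultrafilter on $\N$. For any sequence $(p_{n})$ that is admissible along $\U$, the
formula
\[
\Phi(\tilde{A})=\lim_{\U}m_{A}(p_{n})
\]
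defines an additive scalarization that satisfies the identity in (iii). We choose
$(p_{n})$ so that $\Phi$ violates the conclusion of (ii). Then $\Phi$ cannot have
the form stated in (iii).

Assume first that $\dim N=\infty$. Choose inductively $p_{n}\in N\cap\Sigma$ and
$a_{n}\in2D_{X}$ with $p_{n}(a_{k})=0$ for $k<n$ and $p_{n}(a_{n})=-1$. A dually
$K$-bounded set is pointwise bounded on the Banach space $N$, so $(p_{n})$ is
admissible by the Banach--Steinhaus theorem. In the notation of (ii),
$\Phi(\tilde{A}_{n})=0$ for all $n$, while $\Phi(\tilde{A})\leq-1$.

Assume now that $K$ does not have the Rosenthal property. By Proposition
\ref{indep}, there is a dually $K$-bounded independent sequence $(x_{n})$, with
constants $\alpha<\beta$. On the $w^{\ast}$-compact set
\[
T=\{q\in K^{+}\cap D_{X^{\ast}}\mid q(x_{n})\notin(\alpha,\beta),\ \forall n\},
\]
let $s_{n}(q)$ be the sign of $q(x_{n})-\gamma$, where $\gamma=(\alpha+\beta)/2$.
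The map $(s_{n}):T\rightarrow\{-1,1\}^{\N}$ is continuous and onto. By the
Hahn--Banach and Riesz theorems, the uniform product measure is the image of a
Radon probability $\lambda$ on $T$. The functions $s_{n}$ are then orthonormal in
$L^{2}(\lambda)$ and have mean zero. Hence
\[
t_{n}:=\int_{T}s_{n}(q)q(x_{n})\,d\lambda(q)
=\int_{T}|q(x_{n})-\gamma|\,d\lambda(q)\geq\frac{\beta-\alpha}{2},
\]
and the sequence $a_{n}=x_{n}/t_{n}$ is dually $K$-bounded.

In the notation of Lemma \ref{bary}, put $u=b_{2}$ and $p_{n}=b_{2-s_{n}}$. By
that lemma $(p_{n})$ is admissible, and by Bessel's inequality it is
$w^{\ast}$-convergent to $u$. Furthermore,
\[
p_{n}(a_{n})=u(a_{n})-1,\qquad|u(a_{n})|\leq2(1+|\gamma|/t_{n}).
\]
Passing to a subsequence, we may suppose that $|u(a_{n})-u(a_{1})|\leq1/4$ for all
$n$. Then $\Phi(\tilde{A}_{n})=\min_{k\leq n}u(a_{k})\geq u(a_{1})-1/4$, while
$\Phi(\tilde{A})\leq u(a_{1})-3/4$.

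(iv)$\Rightarrow$(i). Let $\Lambda$ be given by (\ref{Lambda}), and put
\[
\mathcal{H}=\{h\in\mathcal{V}\mid h\geq0,\ \Lambda(h)=0\},\qquad
S=\{p\in\Sigma\mid h(p)=0,\ \forall h\in\mathcal{H}\}.
\]
Call an ultrafilter $\U$ on $\Sigma$ \emph{null} if $\lim_{\U}h=0$ for all
$h\in\mathcal{H}$. By Lemma \ref{trunc}, the family $(p)_{p\in\Sigma}$ is
admissible along every null ultrafilter. If $u$ is its $w^{\ast}$-limit,
Proposition \ref{key} gives
\begin{equation}\label{point}
\lim_{\U}g=g(u),\quad\forall g\in\mathcal{V}.
\end{equation}
Applying this to the norm and to the members of $\mathcal{H}$, we get $u\in S$.
Choose $x_{0}\in X$ with $u(x_{0})=1$. Applying (\ref{point}) to
\[
g(p)=\|p-p(x_{0})u\|=\sup_{x\in D_{X}}p(x-u(x)x_{0}),
\]
we see that $\U$ converges to $u$ in norm. Every ultrafilter containing $S$ is
null. Consequently, $S$ is norm compact and every $g\in\mathcal{V}$ is continuous
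on $S$.

Next we show that $\Lambda(g)\geq0$ whenever $g\in\mathcal{V}$ is nonnegative on
$S$. Fix $\varepsilon>0$, and suppose that all the sets
\[
Z_{h}=\{p\in\Sigma\mid g(p)+\varepsilon+h(p)<0\},\quad h\in\mathcal{H},
\]
are nonempty. As $Z_{h+h^{\prime}}\subset Z_{h}\cap Z_{h^{\prime}}$, they all
belong to some ultrafilter $\U$. By Lemma \ref{trunc}, $-g\leq c+h_{0}$ on
$\Sigma$ for some $c\geq0$ and $h_{0}\in\mathcal{H}$. For $h\in\mathcal{H}$ and
$k\in\N$ we then have $h\leq c/k$ on $Z_{h_{0}+kh}$, so $\U$ is null. Now
(\ref{point}) provides $u\in S$ with $g(u)\leq-\varepsilon$, a contradiction.
Therefore $g+\varepsilon\|\cdot\|+h\geq0$ on $K^{+}$ for some $h\in\mathcal{H}$.
This gives $\Lambda(g)\geq-\varepsilon\Lambda(\|\cdot\|)$, and we let
$\varepsilon\rightarrow0$.

If $S=\emptyset$, it follows that $\Lambda=0$. Otherwise, $g|_{S}\mapsto\Lambda(g)$
is a well-defined positive functional on a vector sublattice of $C(S)$ that
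contains the constants and separates the points. The Stone--Weierstrass and Riesz
theorems yield (\ref{rep}).

Finally, if two measures on compact sets $S_{1},S_{2}\subset\Sigma$ represent
$\Phi$, they agree on the norm continuous members of $\mathcal{V}$. These are
dense in $C(S_{1}\cup S_{2})$, so the measures coincide.\eop

\begin{rmk}
An integral with respect to any countably additive positive measure satisfies the
conclusion of (ii). So, when (iv) fails, no enlargement of the class of positive
measures restores the representation. This is the case for the cones of Example
\ref{ex_lat} in separable lattices such as $c_{0}$ and $L^{2}[0,1]$. For the cones
of Example \ref{ex_lor}, the representation holds if and only if $Y$ contains no
copy of $\ell^{1}$. The cone $\{0\}$ in $\ell^{2}$ has the Rosenthal property,
which shows that the first condition in (iv) is not redundant.
\end{rmk}

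\section{Applications}

We first make Theorem \ref{main} explicit in finite dimension. Then we return to
the choice of a topology on the R\aa dstr\"{o}m space.

\subsection{Scalarizations in finite dimension}

The following lemma identifies the possible supports. Its first step is the
lexicographic separation that goes back to Klee \cite{Kle}. Sequences of the kind
it produces are related to the hidden sets by which Banakh and Hetman \cite{BH}
characterized polyhedrality. We use the following consequence of
Carath\'{e}odory's theorem: given vectors $w_{1},\ldots,w_{r}$, there is $c>0$
such that each $w$ in the convex cone they generate can be written as
\begin{equation}\label{cara}
w=\sum t_{i}w_{i},\qquad t_{i}\geq0,\qquad\sum t_{i}\leq c\|w\|.
\end{equation}

\begin{lm}\label{poly}
Let $C\ni0$ be a convex cone, not necessarily closed, in a finite dimensional
space $E$. Suppose that $S\subset C$ is contained in no finitely generated subcone
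of $C$. Then there are linear forms $y_{n}$ on $E$, each positive at some point of
$S$, such that for each $p\in C$ one has $y_{n}(p)\leq0$ for all large $n$.
\end{lm}

\pf We show first, by induction on $\dim E$, that for $v\notin C$ there are forms
$y_{n}$ with $y_{n}(v)>0$ that are eventually nonpositive at each point of $C$.
The convex cone $C-\R_{+}v$ does not contain $v$, so there is a form $y\neq0$ with
$y\leq0$ on $C$ and $y(v)\geq0$. If $y(v)>0$, which is always the case in
dimension one, take $y_{n}=y$. Otherwise, apply the induction hypothesis to $v$
and $C\cap\ker y$. Rescale the resulting forms and extend them to forms $z_{n}$ on
$E$ of norm at most one. Then $y_{n}=y+z_{n}/n$ has the required properties.

We now prove the lemma, again by induction on $\dim E$; for $E=\{0\}$ it is
vacuous. We may assume that $S$ lies in the unit sphere. By compactness, there is
$v\in\operatorname{cl}S$ such that, for every neighborhood $O$ of $v$, the set
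$S\cap O$ lies in no finitely generated subcone of $C$. If $v\notin C$, the forms
found in the first step have the required properties.

If $v\in C$, let $\pi:E\rightarrow E/\R v$ be the quotient map. Suppose that
$\pi(S)$ lies in the convex cone generated by $\pi q_{1},\ldots,\pi q_{r}$, with
$q_{i}\in C$. By (\ref{cara}), each $s\in S$ has the form $s=tv+\sum t_{i}q_{i}$,
with $t_{i}\geq0$ and $\sum t_{i}\leq c\|\pi s\|$. As $s\rightarrow v$, we have
$\pi s\rightarrow0$ and hence $t\rightarrow1$. So the points of $S$ near $v$ lie
in the convex cone generated by $v,q_{1},\ldots,q_{r}$, contrary to the choice of
$v$. Thus the induction hypothesis applies to $\pi(S)\subset\pi(C)$, and it
remains to compose the resulting forms with $\pi$.\eop

\begin{thm}\label{fin}
Let $\dim X<\infty$. Formula (\ref{rep}) is a bijection between the additive
scalarizations and the finite positive Borel measures on $\Sigma$ whose support is
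contained in a finitely generated subcone of $K^{+}$.
\end{thm}

\pf By (\ref{cara}), each $f\in\mathcal{S}$ is bounded on the unit vectors of a
finitely generated subcone of $K^{+}$. So every such measure defines an additive
scalarization.

Conversely, by Example \ref{ex_fin} and Theorem \ref{main}, an additive
scalarization has a unique representing measure $\mu$. Suppose that its support
lies in no finitely generated subcone of $K^{+}$, and take the forms $y_{n}$ of
Lemma \ref{poly}. The functions $f_{n}=\max\{y_{n},0\}\in\mathcal{S}$ are
continuous and do not vanish identically on the support, so
$\Lambda(f_{n})=\int f_{n}\,d\mu>0$ for all $n$. This contradicts Lemma
\ref{infl}.\eop

\begin{cor}
Let $\dim X<\infty$. For every additive scalarization $\Phi$ there is a polyhedral
cone $K_{1}\supset K$ such that $\Phi(\tilde{A})$ depends only on
$\operatorname{cl}\operatorname{conv}(A+K_{1})$. An additive scalarization with
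$\Phi(\tilde{A})>\Phi(\tilde{B})$ whenever $\tilde{A}\subsetneq\tilde{B}$ exists
if and only if $K$ is polyhedral.
\end{cor}

\pf Let $K_{1}$ be the positive polar of a finitely generated subcone of $K^{+}$
containing the support of $\mu$. The first assertion follows from (\ref{rep}). If
$K$ is not polyhedral, take $x\in K_{1}\setminus K$ and $B=\{0,x\}$. Then
$K\subsetneq\tilde{B}$ and $\Phi(K)=\Phi(\tilde{B})$. If $K$ is polyhedral, take a
finite measure with support $\Sigma$. By Theorem \ref{main}, all the functions
$m_{A}$ are continuous on this support, so the associated scalarization is
strictly monotone.\eop

The next example shows that the representation depends on the use of all dually
$K$-bounded sets.

\begin{examp}\label{ex_bounded}
Let $K=K^{+}$ be the Lorentz cone of the Euclidean space $\R^{3}$. Take unit
vectors $p_{n}\neq u$ on its boundary, with $p_{n}\rightarrow u$, and a free
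ultrafilter $\U$ on $\N$. The map $\Phi(\tilde{A})=\lim_{\U}m_{A}(p_{n})$ is
finite, additive and monotone on the $K$-bounded sets. Choose $a_{n}\in K$ with
$p_{n}(a_{n})=0$ and $u(a_{n})=1$. The set $A=\{a_{1},a_{2},\ldots\}$ is
$K$-bounded and $\Phi(\tilde{A})=0$, whereas $\Phi(\tilde{A}_{n})=1$ for all $n$.
So $\Phi$ is not an integral, and it has no additive monotone real-valued
extension to $\mathcal{C}_{K^{+}}(X)$.
\end{examp}

\subsection{Norms on the R\aa dstr\"{o}m space}

Two topologies on $\mathcal{G}_{K^{+}}(X)$ are considered in
\cite[Section 4.2]{DS}. One comes from the Hausdorff--Pompeiu distance, which may
take infinite values. The other is the topology of pointwise convergence on
$K^{+}$, in which the ordering cone is closed. Our study of positive functionals
shows that, beyond the $K$-bounded case, no finite norm has this closedness
property. Separability is not needed here.

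\begin{pr}
There is a norm on $\mathcal{G}_{K^{+}}(X)$ for which the ordering cone is closed
if and only if every dually $K$-bounded set is $K$-bounded.
\end{pr}

\pf If every dually $K$-bounded set is $K$-bounded, the members of $\mathcal{V}$
are bounded on $\Sigma$, and the supremum norm has the required property.

Suppose that $A$ is dually $K$-bounded but not $K$-bounded. As $N$ is the
annihilator of $K-K$, we have $d(a,K-K)=\sup\{q(a)\mid q\in N\cap D_{X^{\ast}}\}$.
By the Banach--Steinhaus theorem, this quantity is bounded on $A$. After a bounded
perturbation, we thus obtain a dually $K$-bounded sequence
$a_{n}=k_{n}^{\prime}-k_{n}$, with $k_{n},k_{n}^{\prime}\in K$ and $d(a_{n},K)>n$.
Choose $\varepsilon_{n}>0$ with $\sum\varepsilon_{n}\|k_{n}\|\leq1$, and put
$w=\sum\varepsilon_{n}k_{n}$ and $x_{n}=a_{n}+nw$. Then $x_{n}\notin K$.

Let $p\in K^{+}$. If $p(w)=0$, then $p(k_{n})=0$ and $p(x_{n})\geq0$ for all $n$.
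Otherwise $p(x_{n})\rightarrow\infty$. So the functions
$f_{n}(p)=\max\{-p(x_{n}),0\}$ are nonzero members of $\mathcal{S}$ that vanish at
each point for large $n$. If the ordering cone were closed for some norm, we could
separate $-f_{n}$ from it and obtain positive functionals $\Lambda_{n}$ of norm
one with $\Lambda_{n}(f_{n})>0$. This contradicts Lemma \ref{infl}.\eop

\section{Concluding remarks}

Requiring a monotone additive functional to be finite on all dually cone-bounded
sets can replace a continuity assumption, and Theorem \ref{main} says for which
cones of a separable Banach space it does. In finite dimension the same
requirement has a cost, since each such functional sees only a polyhedral
enlargement of the cone. Two questions are not settled here. The first is the
nonseparable case, in which Lemma \ref{bis} and the vector $e$ may be unavailable.
The second is to give a geometric description of the supports, in the spirit of
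Theorem \ref{fin}, for infinite dimensional cones with the Rosenthal property.

\end{document}
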